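\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ols}{\mathrm{stand}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}

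\begin{document}

\title{Log-regression on the time-averaged mean squared displacement of fractional Gaussian processes: a short proof of the asymptotics for $0<\alpha<3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diffusion exponent $\alpha$ of a tracer particle is usually estimated by regressing the logarithm of its time-averaged mean squared displacement (TAMSD) on the logarithm of the lag. For a class of fractional Gaussian processes with $0<\alpha<3/2$, and for lags growing at a suitable rate, Zhang, Crizer, Schoenfisch, Hill and Didier (2018) expanded the bias and covariance of the log-TAMSD and showed that the resulting generalized least squares estimator is asymptotically normal. We give a short, self-contained proof of these three results. The logarithm is handled by one application of Jensen's inequality to its Taylor remainder, which replaces the concentration inequalities and truncations of the original argument. The central limit theorem and all the moment bounds come from one moment generating function. The proof needs a weaker condition on the lags, and it reduces the remainder $O(\tau/N)$ in the bias to $o(\tau/N)$, where $\tau$ is the lag and $N$ the path length.
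\end{abstract}

\section{Introduction}

In this paper, we reprove by elementary means the asymptotic theory behind the fluid heterogeneity tests of Zhang, Crizer, Schoenfisch, Hill and Didier \cite{ZCSHD}. That theory consists of a bias expansion, a covariance expansion and a central limit theorem (Theorems C.1 and C.2 and Proposition C.1 there). We obtain all three for the same Gaussian processes and the same exponents $0<\alpha<3/2$, and for every lag sequence allowed in \cite{ZCSHD}.

A single particle tracking experiment records the positions $X(1),\dots,X(N)$ of a tracer. In a viscoelastic fluid one expects a power law $\langle X^2(t)\rangle\approx\sigma^2t^\alpha$ for large $t$, where $\langle\cdot\rangle$ denotes expectation. The parameter $\bxi=(\log\sigma^2,\alpha)^T$ is estimated by fitting a line, on a log-log scale, to the time-averaged mean squared displacement (TAMSD)
\begin{equation}\label{e:TAMSD}
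M_N(\tau)=\frac1{N-\tau}\sum_{j=1}^{N-\tau}\{X(j+\tau)-X(j)\}^2 .
\end{equation}
Taking logarithms introduces a bias, and the errors at different lags are correlated. The estimator of \cite{ZCSHD} corrects for both effects.

Both corrections have antecedents. Veitch and Abry \cite{VA} removed the logarithmic bias in wavelet regression, and Kent and Wood \cite{KW} applied generalized least squares to the logarithms of mean squared increments. For fractional Brownian motion, the TAMSD-based estimator was studied in \cite{STWG}. The limit law of the TAMSD at growing lags is due to Didier and Zhang \cite{DZ}, who followed Rosenblatt's method for quadratic forms \cite{R}. Moulines, Roueff and Taqqu \cite[Appendix B]{MRT} bounded the mean and covariance of logarithms of Gaussian quadratic forms in terms of spectral radii. Wendt, Didier, Combrexelle and Abry \cite{WDCA} expanded the covariance of truncated logarithms of wavelet variances.

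The main obstacle in such expansions is the singularity of the logarithm at zero. In \cite{ZCSHD} it is overcome in seven lemmas. The sample space is split according to the size of the TAMSD, and the pieces are estimated with the Laurent--Massart concentration inequality \cite{LM}, cross-moment bounds adapted from \cite{WDCA} and a logarithmic moment bound from \cite{MRT}. Asymptotic normality is then deduced from the main theorem of \cite{DZ} and an entrywise computation of the regression matrices.

Our proof assumes none of these results. It has three steps.
\begin{itemize}
\item[$(i)$] The moment generating function of the normalized TAMSD vector converges to a Gaussian one. This gives the limit law and bounds on all moments together. As in \cite{R,DZ}, we diagonalize a quadratic form, but a crude uniform comparison with fractional Brownian motion is all we need to know about its covariance matrix.
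\item[$(ii)$] The second order Taylor remainder of $\log x$ at $1$ equals $(x-1)^3h(x)$ for a \emph{convex} function $h$. The normalized TAMSD is an average of squared standard normal variables. Jensen's inequality therefore reduces the singular factor $h$ to the case of one such variable, whatever the dependence among them.
\item[$(iii)$] Shifting the regressor by $\log\tau$ makes the design matrix independent of $N$. This changes the standardized estimator only by a rotation, and the rotation converges.
\end{itemize}
Step $(ii)$ accounts for most of the saving. Its ingredients are classical, although we have not seen them used for this purpose.

Section \ref{s:background} gives the assumptions, Section \ref{s:estimation} the estimator and the results, and Section \ref{s:tests} a consequence for testing. Steps $(i)$, $(ii)$ and $(iii)$ are carried out in Appendices \ref{s:clt}, \ref{s:log} and \ref{s:main}. The three main results carry the same numbers as in \cite{ZCSHD}.

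\section{Background}\label{s:background}

The model is that of \cite{DZ,ZCSHD}.\footnote{In \cite[Theorem A.1]{ZCSHD} the spectral density is printed without its squared modulus. Formula \eqref{e:spec} is the covariance of the process in assumption (A1) of \cite{DZ}, from which that theorem is quoted.}

\medskip
\noindent\textbf{(A1)} $X$ is a real, centered Gaussian process with
\begin{equation}\label{e:spec}
\langle X(t)X(t')\rangle=C_\alpha^2\int_\bbR\frac{(e^{itx}-1)(e^{-it'x}-1)}{|x|^{1+\alpha}}\,|s(x)|^2\,dx,
\qquad 0<\alpha<3/2,\quad C_\alpha\neq0 .
\end{equation}
The function $s$ is bounded, and $\big||s(x)|^2-1\big|\le C_0|x|^{\delta_0}$ near the origin for some $C_0,\delta_0>0$.

\medskip
\noindent Put
\[
K=\int_\bbR\frac{2(1-\cos y)}{|y|^{1+\alpha}}\,dy,\qquad \sigma^2=C_\alpha^2K,\qquad \delta=\min\{\alpha/2,\delta_0/2\}.
\]
The lags are integers $\tau_k=w_k\tau$, where $0<w_1<\dots<w_m$ are fixed and $\tau=\tau(N)\in\bbN$. We write $N_k=N-\tau_k$ and
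\[
\eps=\tau/N .
\]

\noindent\textbf{(A2)} As $N\to\infty$, $\eps\to0$ and $N/\tau^{1+2\delta}\to0$.

\medskip
\noindent The second limit says that $\tau^{-\delta}=o(\sqrt\eps)$, and it forces $\tau\to\infty$. The assumption in \cite{ZCSHD} is
\begin{equation}\label{e:oldlag}
\frac{\tau\log^2N}{N}+\frac{N}{\tau^{1+\delta/2}}\to0,
\end{equation}
which implies both (A2) and $\eps\log^2\tau\to0$.

\begin{example}
If $s\equiv1$, then $X$ is a fractional Brownian motion. When its exponent is $a$, the correlation between its increments over $[t,t+w_k]$ and $[0,w_l]$ is
\begin{equation}\label{e:rho}
\rho_{kl}(a,t)=\frac{|t+w_k|^a-|t+w_k-w_l|^a-|t|^a+|t-w_l|^a}{2(w_kw_l)^{a/2}} .
\end{equation}
We take \eqref{e:rho} as the definition of $\rho_{kl}$ for all $a>0$ and $t\in\bbR$.
\end{example}

All limits are taken as $N\to\infty$. Constants $C$ do not depend on $N$. We write $\|Y\|_p=\langle|Y|^p\rangle^{1/p}$ for a random variable and $\|\cdot\|$ for the operator norm of a matrix. Matrix square roots are the symmetric positive semidefinite ones.

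\section{Bias-corrected TAMSD-based estimation}\label{s:estimation}

Assume (A1) and (A2). Let $\bz=(\log M_N(\tau_k))_{k=1}^m$, and let $\bX$ be the $m\times2$ matrix with rows $(1,\log\tau_k)$. For $m\ge2$, the standard estimator of $\bxi$ is
\[
\bE_\ols=(L_\ols,A_\ols)^T=(\bX^T\bX)^{-1}\bX^T\bz .
\]
The estimator of \cite{ZCSHD} modifies it in two ways.

\medskip
\noindent\textbf{(a) Bias.} Define
\[
\beta_N(a,\tau_k)=\frac1{4\tau_k}\sum_{|n|<N}\Big(1-\frac{|n|}N\Big)
\Big\{\Big|\frac n{\tau_k}+1\Big|^a-2\Big|\frac n{\tau_k}\Big|^a+\Big|\frac n{\tau_k}-1\Big|^a\Big\}^2 .
\]
Theorem \ref{t:bias} states that
\begin{equation}\label{e:bias}
\langle\log M_N(\tau_k)\rangle-(\log\sigma^2+\alpha\log\tau_k)
=-\frac{\tau_k}N\beta_N(\alpha,\tau_k)+O(\tau^{-\delta})+o\Big(\frac\tau N\Big).
\end{equation}

\noindent\textbf{(b) Correlation.} Let $\Sigma_N(a)$ be the symmetric $m\times m$ matrix with entries
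\begin{equation}\label{e:varsigma}
\varsigma_N(a,\tau_k,\tau_l)=\frac2\tau\sum_{|n|<N}\Big(1-\frac{|n|}N\Big)\rho_{kl}^2\Big(a,\frac n\tau\Big).
\end{equation}
This is the variance factor of \cite{ZCSHD}, written by means of \eqref{e:rho}. Theorem \ref{t:cov} states that
\begin{equation}\label{e:cov}
\mathrm{Cov}\big(\log M_N(\tau_k),\log M_N(\tau_l)\big)=\frac\tau N\,\varsigma_N(\alpha,\tau_k,\tau_l)+o\Big(\frac\tau N\Big).
\end{equation}
Directly from the definitions, the two factors are related by
\begin{equation}\label{e:half}
\frac{\tau_k}N\beta_N(a,\tau_k)=\frac\eps2\,\varsigma_N(a,\tau_k,\tau_k).
\end{equation}

Now set
\[
\Upsilon(a)=\eps\,\Sigma_N(a),\qquad \Lambda(a)=\big(\bX^T\Upsilon^{-1}(a)\bX\big)^{-1},\qquad
\by=\bz+\Big(\frac{\tau_k}N\beta_N(A_\ols,\tau_k)\Big)_{k=1}^m .
\]
The corrected estimator is
\begin{equation}\label{e:E}
\bE=(L,A)^T=\Lambda(A_\ols)\,\bX^T\Upsilon^{-1}(A_\ols)\,\by .
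\end{equation}
This makes sense when $A_\ols>0$ and $\Upsilon(A_\ols)$ is positive definite. We show that this event has probability tending to one, so any convention may be used outside it. Proposition \ref{p:normal} states that
\begin{equation}\label{e:normal}
\Lambda^{-1/2}(A_\ols)(\bE-\bxi)\tod\cN(0,I_2),
\end{equation}
and that $\bE$ is consistent if, in addition, $\eps\log^2\tau\to0$.

\begin{remark}
These statements contain those of \cite{ZCSHD}. There, \eqref{e:cov} carries a further remainder $O(\tau^{1-\delta}/N)$, which is itself $o(\tau/N)$. Expansion \eqref{e:bias} is given there with $O(\tau/N)$ in place of $o(\tau/N)$. Since the correction term has order $\tau/N$, the smaller remainder is needed to single out the coefficient $\beta_N$.
\end{remark}

\section{Application to heterogeneity testing}\label{s:tests}

Consider a fixed number of independent copies of $X$, as under a null hypothesis of homogeneity. Assume (A1), (A2) and $m\ge2$. The following two limits are proved in Corollary \ref{c:tests}.

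\medskip
\noindent\textbf{Intrafluid heterogeneity.} Let $\bE_1,\dots,\bE_\nu$ be the estimators \eqref{e:E} from $\nu\ge2$ paths, let $\overline{\bE}$ be their mean, and put $(Z_{j,1},Z_{j,2})^T=\Lambda^{-1/2}(A_{\ols,j})(\bE_j-\overline{\bE})$. Then
\begin{equation}\label{e:intra}
\Big(\sum_{j=1}^\nu Z_{j,1}^2,\ \sum_{j=1}^\nu Z_{j,2}^2\Big)\tod\chi^2_{\nu-1}\otimes\chi^2_{\nu-1}.
\end{equation}

\noindent\textbf{Interfluid heterogeneity.} Take two groups of $\nu_{\rm I}$ and $\nu_{\rm II}$ paths. For each group, compute $\bE^*=(L^*,A^*)^T$ as in \eqref{e:E} from the group average of the TAMSDs. Then
\begin{equation}\label{e:inter}
(\nu_{\rm I}^{-1}+\nu_{\rm II}^{-1})^{-1/2}\,\Lambda^{-1/2}(A^*_{\rm I})\,(\bE^*_{\rm I}-\bE^*_{\rm II})\tod\cN(0,I_2).
\end{equation}

\begin{remark}
Here differences are taken before standardizing, while the test statistics in \cite[Section 4]{ZCSHD} use the opposite order. That order leaves terms such as $\Lambda^{-1/2}(A_{\ols,j})\bxi$, which vary from path to path and are not controlled by \eqref{e:normal}. We make no claim about that version of the statistics.
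\end{remark}

\section{Conclusion}

Under (A1) and (A2), the bias, the covariance and the limit law of log-TAMSD regression all follow from a single expansion in $L^2$, namely \eqref{e:expansion} below. Its remainder is controlled by convexity, so the probability that the TAMSD is small never has to be estimated. Lemma \ref{l:log} makes no assumption on dependence and applies equally to sample wavelet variances built from centered, stationary Gaussian coefficients. The range $3/2\le\alpha<2$ lies outside the three results of \cite{ZCSHD} and is not treated here.

\appendix

\section{The asymptotic distribution and moments of the TAMSD}\label{s:clt}

Throughout this section, (A1) and (A2) are in force. Define
\[
W_j(\tau_k)=\frac{X(j+\tau_k)-X(j)}{\langle X^2(\tau_k)\rangle^{1/2}},\qquad
U_k=\frac{M_N(\tau_k)}{\langle X^2(\tau_k)\rangle}-1=\frac1{N_k}\sum_{j=1}^{N_k}W_j^2(\tau_k)-1,
\]
and $\bU=(U_1,\dots,U_m)^T$. Each $W_j(\tau_k)$ is standard normal. Let
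\[
g_k(y)=\frac{e^{iw_ky}-1}{(Kw_k^\alpha|y|^{1+\alpha})^{1/2}} .
\]
Multiplying out and using $\int_\bbR2(1-\cos ty)|y|^{-1-\alpha}dy=K|t|^\alpha$, we find
\begin{equation}\label{e:fourier}
\rho_{kl}(\alpha,t)=\int_\bbR e^{ity}g_k(y)\overline{g_l(y)}\,dy .
\end{equation}

The first lemma compares $X$ with fractional Brownian motion. The estimate is that of \cite[Lemma A.1]{DZ}, and we include a proof.

\begin{lemma}\label{l:compare}
We have $\langle X^2(\tau_k)\rangle=\sigma^2\tau_k^\alpha(1+O(\tau^{-\delta}))$ and, uniformly in $j$ and $j'$,
\[
\langle W_j(\tau_k)W_{j'}(\tau_l)\rangle=\rho_{kl}\Big(\alpha,\frac{j-j'}\tau\Big)+O(\tau^{-\delta}).
\]
\end{lemma}

\begin{proof}
Let $t=(j-j')/\tau$. The substitution $y=\tau x$ in \eqref{e:spec} gives
\[
\frac{\langle(X(j+\tau_k)-X(j))(X(j'+\tau_l)-X(j'))\rangle}{\sigma^2(\tau_k\tau_l)^{\alpha/2}}
=\int_\bbR e^{ity}g_k(y)\overline{g_l(y)}\,|s(y/\tau)|^2\,dy .
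\]
As $s$ is bounded and $\delta\le\delta_0$, we have $\big||s(x)|^2-1\big|\le C|x|^\delta$ on all of $\bbR$. So the integral differs from \eqref{e:fourier} by at most $C\tau^{-\delta}\int|g_kg_l||y|^\delta dy$, and the last integral is finite because $\delta<\alpha<2$. The case $k=l$, $t=0$ is the first claim. The second follows on renormalizing, since $|\rho_{kl}(\alpha,t)|\le1$.
\end{proof}

The second lemma concerns only the explicit function \eqref{e:rho}. Fix $b$ with $\max\{1,\alpha\}<b<3/2$.

\begin{lemma}\label{l:kernel}
Uniformly in $0<a\le b$ and $t\in\bbR$,
\begin{equation}\label{e:decay}
|\rho_{kl}(a,t)|\le C(1+|t|)^{b-2}.
\end{equation}
The matrix $\Sigma$ with entries $\Sigma_{kl}=2\int_\bbR\rho^2_{kl}(\alpha,t)\,dt$ is positive definite, and $\Sigma_N(a_N)\to\Sigma$ whenever $a_N\to\alpha$.
\end{lemma}

\begin{proof}
The bound is clear for $|t|\le1+2w_m$. For larger $|t|$, the numerator of \eqref{e:rho} equals
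\[
a(a-1)\int_0^{w_k}\!\!\int_0^{w_l}|t+u-v|^{a-2}\,dv\,du,
\]
where $|t+u-v|\ge(1+|t|)/2\ge1$. This proves \eqref{e:decay}. Next,
\[
\varsigma_N(a_N,\tau_k,\tau_l)=2\int_\bbR\Big(1-\frac{|\lfloor\tau t\rfloor|}N\Big)_+\rho_{kl}^2\Big(a_N,\frac{\lfloor\tau t\rfloor}\tau\Big)\,dt\to\Sigma_{kl}
\]
by dominated convergence, with the integrable majorant $C(1+|t|)^{2b-4}$. Finally, \eqref{e:fourier} and Plancherel's identity give $\Sigma_{kl}=4\pi\int|g_k|^2|g_l|^2dy$. This is a Gram matrix, and it is nonsingular because the functions $1-\cos w_ky$ are linearly independent.
\end{proof}

\begin{remark}
In the proof of \cite[Lemma C.1]{ZCSHD}, the limit of $\varsigma_N$ is written as an integral over $[-1,1]$. The domain should be $\bbR$, as above.
\end{remark}

The convergence in law in the next theorem is, under \eqref{e:oldlag}, the case $\alpha<3/2$ of the main theorem of \cite{DZ}.

\begin{theorem}\label{t:clt}
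Under \textnormal{(A1)} and \textnormal{(A2)},
\[
\bU/\sqrt\eps\tod\cN(0,\Sigma),\qquad \langle U_kU_l\rangle=\eps\,\varsigma_N(\alpha,\tau_k,\tau_l)+o(\eps),
\]
and $\|U_k\|_p=O(\sqrt\eps)$ for every $p\in\bbN$.
\end{theorem}

\begin{proof}
Fix $c\in\bbR^m$. Stack the $W_j(\tau_k)$, $1\le j\le N_k$, $1\le k\le m$, into a Gaussian vector $\bW$ with covariance matrix $\Gamma$. Let $D$ be diagonal, with entries $c_k/(\sqrt\eps N_k)$ in block $k$. Then
\[
c^T\bU/\sqrt\eps=\bW^TD\bW-\langle\bW^TD\bW\rangle\stackrel d=\sum_q\lambda_q(Z_q^2-1),
\]
where the $Z_q$ are independent standard normal variables and the $\lambda_q$ are the eigenvalues of $\Gamma^{1/2}D\Gamma^{1/2}$.

The norm of the symmetric matrix $\Gamma$ is at most its largest absolute row sum. By Lemma \ref{l:compare}, \eqref{e:decay} and (A2),
\[
\lambda^*:=\max_q|\lambda_q|\le\|D\|\,\|\Gamma\|
\le\frac C{\sqrt\eps N}\sum_{n=1}^{N}\Big\{\Big(\frac n\tau\Big)^{b-2}+\tau^{-\delta}\Big\}
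\le C\Big(\eps^{3/2-b}+\frac{\tau^{-\delta}}{\sqrt\eps}\Big)\to0 .
\]

The variance of $c^T\bU/\sqrt\eps$ is $2\sum_q\lambda_q^2=2\,\mathrm{tr}(D\Gamma D\Gamma)$. Comparing coefficients of $c_kc_l$ gives
\begin{equation}\label{e:second}
\frac{\langle U_kU_l\rangle}\eps=\frac2{\eps N_kN_l}\sum_{j=1}^{N_k}\sum_{j'=1}^{N_l}\langle W_j(\tau_k)W_{j'}(\tau_l)\rangle^2 .
\end{equation}
Replace each correlation by $\rho_{kl}(\alpha,(j-j')/\tau)$. By Lemma \ref{l:compare} and the triangle inequality in $\ell^2$, the square root of the right-hand side changes by $O(\tau^{-\delta}/\sqrt\eps)=o(1)$. Each value $n$ of $j-j'$ with $|n|<N$ occurs $N-|n|+O(\tau)$ times, so the new right-hand side is
\[
\frac2\tau\sum_{|n|<N}\Big(1-\frac{|n|}N+O(\eps)\Big)\rho^2_{kl}\Big(\alpha,\frac n\tau\Big)=\varsigma_N(\alpha,\tau_k,\tau_l)+O(\eps).
\]
Here we used $\tau^{-1}\sum_n\rho_{kl}^2(\alpha,n/\tau)=O(1)$, which follows from \eqref{e:decay}. By Lemma \ref{l:kernel}, both \eqref{e:second} and $\varsigma_N(\alpha,\tau_k,\tau_l)$ thus tend to $\Sigma_{kl}$. This proves the second claim and shows that $2\sum_q\lambda_q^2\to c^T\Sigma c$.

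Once $\lambda^*\le1/4$, we therefore have
\[
\log\big\langle e^{c^T\bU/\sqrt\eps}\big\rangle=\sum_q\Big\{-\lambda_q-\frac12\log(1-2\lambda_q)\Big\}
=(1+O(\lambda^*))\sum_q\lambda_q^2\to\frac12c^T\Sigma c .
\]
Pointwise convergence of moment generating functions to that of $\cN(0,\Sigma)$ implies convergence in law (by \cite{C} and the Cram\'er--Wold device). The moment bounds follow by taking $c$ to be plus or minus a coordinate vector, since $|x|^p\le p!\,(e^x+e^{-x})$.
\end{proof}

\section{A lemma on logarithms}\label{s:log}

\begin{lemma}\label{l:log}
Let $W_1,\dots,W_n$ be standard normal variables with any joint distribution. Put $Q=n^{-1}\sum_jW_j^2$ and $U=Q-1$. Then
\[
\big\|\log Q-U+\tfrac12U^2\big\|_2\le\kappa\,\|U\|_{12}^3,
\]
where $\kappa=1+\|\log W_1^2\|_4$ is a finite absolute constant.
\end{lemma}

\begin{proof}
For $x>0$,
\[
\log x-(x-1)+\tfrac12(x-1)^2=\int_0^{x-1}\frac{v^2\,dv}{1+v}=(x-1)^3h(x),\qquad h(x):=\int_0^1\frac{t^2\,dt}{1-t+tx}.
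\]
The last integrand is convex in $x$, hence so is $h$. Dropping the factor $t^2$ shows that $0<h(x)\le(\log x)/(x-1)\le1+|\log x|$. By Jensen's inequality, $h(Q)\le n^{-1}\sum_jh(W_j^2)$, and so $\|h(Q)\|_4\le\kappa$. Therefore $\|U^3h(Q)\|_2\le\|U^3\|_4\|h(Q)\|_4\le\kappa\|U\|_{12}^3$.
\end{proof}

\section{Bias, covariance and the limit law of $\bE$}\label{s:main}

Apply Lemma \ref{l:log} to $Q=1+U_k$. Together with Lemma \ref{l:compare} and Theorem \ref{t:clt}, it yields
\begin{equation}\label{e:expansion}
\log M_N(\tau_k)-(\log\sigma^2+\alpha\log\tau_k)=d_k+U_k-\tfrac12U_k^2+R_k,
\end{equation}
where $d_k=\log\{\langle X^2(\tau_k)\rangle/(\sigma^2\tau_k^\alpha)\}$ is not random and
\[
d_k=O(\tau^{-\delta}),\qquad\|U_k\|_2=O(\eps^{1/2}),\qquad\|U_k^2\|_2=O(\eps),\qquad\|R_k\|_2=O(\eps^{3/2}).
\]

\begin{theorem}\label{t:bias}
Assume \textnormal{(A1)} and \textnormal{(A2)}. Then the bias expansion \eqref{e:bias} is valid for $k=1,\dots,m$.
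\end{theorem}

\begin{proof}
Take expectations in \eqref{e:expansion}. We have $\langle U_k\rangle=0$, and $\frac12\langle U_k^2\rangle=\frac{\tau_k}N\beta_N(\alpha,\tau_k)+o(\eps)$ by Theorem \ref{t:clt} and \eqref{e:half}.
\end{proof}

\begin{theorem}\label{t:cov}
Assume \textnormal{(A1)} and \textnormal{(A2)}. Then the covariance expansion \eqref{e:cov} is valid for $k,l=1,\dots,m$.
\end{theorem}

\begin{proof}
By \eqref{e:expansion} and the Cauchy--Schwarz inequality, the covariance is $\langle U_kU_l\rangle+O(\eps^{3/2})$. Now apply Theorem \ref{t:clt}.
\end{proof}

In the next proof, the standardizing matrix is random and increasingly ill-conditioned, so Slutsky's theorem does not apply to it directly. Random matrix standardization is studied in general in \cite{VMK}. In the plane, a direct argument suffices.

\begin{proposition}\label{p:normal}
Assume \textnormal{(A1)}, \textnormal{(A2)} and $m\ge2$. Then $\bE$ is well defined with probability tending to one, and it satisfies \eqref{e:normal}. If also $\eps\log^2\tau\to0$, in particular under \eqref{e:oldlag}, then $\bE\toP\bxi$.
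\end{proposition}

\begin{proof}
Since $d_k=o(\sqrt\eps)$, expansion \eqref{e:expansion} and Theorem \ref{t:clt} give
\begin{equation}\label{e:z}
(\bz-\bX\bxi)/\sqrt\eps\tod\cN(0,\Sigma).
\end{equation}
Let $\bX_0$ be the fixed matrix of rank two with rows $(1,\log w_k)$. Then
\[
\bX=\bX_0T,\qquad T=\begin{pmatrix}1&\log\tau\\0&1\end{pmatrix}.
\]
The second entry of $T(\bE_\ols-\bxi)=(\bX_0^T\bX_0)^{-1}\bX_0^T(\bz-\bX\bxi)$ is $A_\ols-\alpha$, so $A_\ols\toP\alpha$. Lemma \ref{l:kernel}, applied along almost surely convergent subsequences, shows that
\[
S_N:=\Sigma_N(A_\ols)\toP\Sigma,\qquad G_N:=\bX_0^TS_N^{-1}\bX_0\toP G:=\bX_0^T\Sigma^{-1}\bX_0 .
\]
Both limits are positive definite, so $\bE$ is well defined with probability tending to one. By \eqref{e:half}, $\by-\bz=O_P(\eps)$. Hence \eqref{e:z} and Slutsky's theorem give
\begin{equation}\label{e:V}
V_N:=\frac{T(\bE-\bxi)}{\sqrt\eps}=G_N^{-1}\bX_0^TS_N^{-1}\,\frac{\by-\bX\bxi}{\sqrt\eps}\tod\cN(0,G^{-1}).
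\end{equation}
In particular $\bE-\bxi=O_P(\sqrt\eps\log\tau)$, which proves the consistency claim.

It remains to standardize. We have $\Lambda^{-1/2}(A_\ols)=P_N/\sqrt\eps$ with $P_N=(T^TG_NT)^{1/2}$. Define $\Theta_N$ by
\begin{equation}\label{e:polar}
P_N=\Theta_NG_N^{1/2}T .
\end{equation}
Then $\Theta_N^T\Theta_N=I_2$ and $\det\Theta_N>0$, so $\Theta_N$ is a rotation. Let $e_1,e_2$ be the coordinate vectors and $u=G^{1/2}e_1\ne0$. Since $T/\log\tau\to e_1e_2^T$ and the square root is continuous on positive semidefinite matrices,
\[
\frac{G_N^{1/2}Te_2}{\log\tau}\toP u,\qquad \frac{P_Ne_2}{\log\tau}\toP\big(|u|^2e_2e_2^T\big)^{1/2}e_2=|u|e_2 .
\]
By \eqref{e:polar}, $\Theta_Nu\toP|u|e_2$. A plane rotation is determined, continuously, by the image of one nonzero vector. So $\Theta_N$ converges in probability to a nonrandom rotation $\Theta$, and
\begin{equation}\label{e:factor}
\Lambda^{-1/2}(A_\ols)=\big(\Theta G^{1/2}+o_P(1)\big)\,T/\sqrt\eps .
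\end{equation}
The left-hand side of \eqref{e:normal} is thus $(\Theta G^{1/2}+o_P(1))V_N$, which tends in law to $\cN(0,I_2)$ by \eqref{e:V}.
\end{proof}

\begin{corollary}\label{c:tests}
Assume \textnormal{(A1)}, \textnormal{(A2)} and $m\ge2$. For a fixed number of independent copies of $X$, the limits \eqref{e:intra} and \eqref{e:inter} hold.
\end{corollary}

\begin{proof}
By \eqref{e:V} and \eqref{e:factor}, the vectors $(Z_{j,1},Z_{j,2})^T$ converge jointly in law to $\zeta_j-\overline\zeta$, where $\zeta_1,\dots,\zeta_\nu$ are independent $\cN(0,I_2)$ vectors with average $\overline\zeta$. This gives \eqref{e:intra}.

Averaging the TAMSD over $\nu$ paths replaces $\bU$ by the mean of $\nu$ independent copies, and Lemma \ref{l:log} still applies. So \eqref{e:V} holds for $\bE^*$ with limit $\cN(0,G^{-1}/\nu)$, and in particular $A^*\toP\alpha$. The proof of \eqref{e:factor} used only the consistency of $A_\ols$, so \eqref{e:factor} also holds with $A^*_{\rm I}$ in its place. The two groups are independent, and \eqref{e:inter} follows.
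\end{proof}

\end{document}
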